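# The measurement cost of reading few columns in Compressed Sensing with sparse-tree prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based Orthogonal Matching Pursuit (TOMP) is fast because it reads only the columns of the measurement matrix that lie within $d$ levels of its current support. This paper determines how many measurements such an economy costs. The task is noiseless recovery, with one $M\times N$ Gaussian matrix, of all $K$-sparse signals whose magnitudes do not increase along the branches of a binary tree. If every column may be read, $O(K)$ measurements are known to suffice. We prove that for decoders that adaptively read at most $Q=K2^q$ columns, the least number of measurements is $(\gamma^2+o(1))K^2/q$, provided that $q\to\infty$, $q=o(K)$ and $N/(KQ)\to\infty$. Here $\gamma\in(1.62,2.03)$ is a critical value of a randomly weighted binary tree. The lower bound is unconditional and allows unlimited computation. It is attained by TOMP itself when $q=o(K^{1/3})$, and by a simple variant in the whole range.

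**Keywords:** Compressed Sensing; Sparse-tree prior; Orthogonal Matching Pursuit; Cumulative coherence; Query complexity; Phase transition

## 1. Introduction

A sparse-tree prior has been used in two ways. Model-based algorithms use it to reduce the number of measurements to $O(K)$, but they correlate the residual with all $N$ columns [3–6]. TOMP [1,2] uses it to save computation, and inspects only the columns near the nodes already selected.

The analysis of TOMP by Bui, La and Do [1] uses a coherence condition, which Gaussian matrices satisfy with on the order of $K^2\log N$ rows. For ordinary Orthogonal Matching Pursuit (OMP), the quadratic dependence on $K$ disappears once a few wrong selections are allowed [8,9]. It is natural to ask whether the same happens for TOMP, or for any decoder that reads as few columns.

We show that it does not, and we find the exact trade-off. Let $M^*$ be the least number of Gaussian measurements from which a decoder reading $Q$ columns can recover every $K$-sparse signal with non-increasing magnitudes along branches. With $q=\log_2(Q/K)$,

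$$M^*=(\gamma^2+o(1))\,\frac{K^2}{q}\qquad\text{if } q\to\infty,\quad q=o(K),\quad \frac{N}{KQ}\to\infty. \tag{1}$$

The contributions are: (i) a deterministic recovery condition for TOMP, in which looking $d$ levels ahead relaxes the admissible coherence by a factor $\sqrt d$; (ii) its sharp evaluation for Gaussian matrices; and (iii) a matching lower bound for all decoders. We also show that decay of the level maxima, the hypothesis used in [1], is too weak for such a guarantee.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 describes the algorithms. The upper bound is proved in Section 5 and the lower bound in Section 6. Sections 7 and 8 discuss the scope of the results and conclude.

## 2. Background

### 2.1. Sparse inverse problem on a tree

The coordinates of $x\in\mathbb R^N$ are the nodes of a complete binary tree with levels $0,\dots,L$, so $N=2^{L+1}-1$. The data are $b=Ax$, where $A$ has $M$ rows and columns $a_i$. We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/M)$. The restriction of $x$ to a set $U$ is $x_U$, and $A_U$ is the corresponding submatrix. Norms are Euclidean, and "with high probability" means with probability tending to one.

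A *rooted subtree* is a set of nodes closed under taking parents. The tree-restricted isometry constant [3,4] is

$$\delta_n=\max\{\|A_T^{\mathsf T}A_T-I\| : T\text{ a rooted subtree},\ |T|\le n\}.$$

If $f$ and $f'$ are supported on one such subtree, then

$$|\langle Af,Af'\rangle-\langle f,f'\rangle|\le\delta_n\|f\|\|f'\|. \tag{2}$$

The singular values of an $M\times k$ standard Gaussian matrix, $k\le M$, lie within $\sqrt k+t$ of $\sqrt M$, except with probability $2e^{-t^2/2}$ [19, Theorem II.13]. By the Catalan count, there are at most $4^n$ nonempty rooted subtrees with at most $n$ nodes. Taking $t=3\sqrt n$ gives the standard estimate for Gaussian $A$:

$$\mathbb P\big(\delta_n>12\sqrt{n/M}\big)\le2e^{-n}\qquad(16n\le M). \tag{3}$$

### 2.2. Existing reconstruction algorithms

Model-based CoSaMP and iterative hard thresholding recover all tree-sparse signals when $\delta_{O(K)}$ is small [3,4]. Hegde, Indyk and Schmidt [5] obtained running time nearly linear in $N$, and Cartis and Thompson [6] gave explicit oversampling constants. These methods apply the whole matrix at each iteration.

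Cumulative coherence was introduced by Tropp [7], and it was combined with coefficient decay for OMP in [10]. From Zhang [8] and Cohen, Dahmen and DeVore [9] we take the idea of tolerating wrong selections and comparing the residual with the tails of the sorted signal. Ranking extensions by their gain per added node is an idea of StructOMP [11].

### 2.3. Searching in random trees

Soni and Haupt [12] prove lower bounds for tree-sparse recovery with adaptively designed rows. Here the rows are fixed, and it is the access to columns that is adaptive. Query lower bounds for finding good paths in random trees appear in [13,14]. Inputs correlated with the matrix, which we also use, are familiar from attacks on linear sketches [15].

Our constant $\gamma$ is a tree analogue of the greedy lattice animal constant [16]. Recursions like the one it satisfies occur in the percolation of minimum-weight trees [17, Section 7.2] and in parking on trees [18]. We know of no earlier lower bound on the number of columns read in tree-sparse recovery.

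## 3. The monotone sparse-tree model

### 3.1. Signals and decoders

**Definition 3.1** (*Monotone model*). The class $\mathcal M_K$ consists of the vectors with at most $K$ non-zero entries such that $|x_i|\le|x_j|$ whenever $j$ is the parent of $i$.

The support of such a vector is a rooted subtree. In [1], only the largest magnitude on each level is required to decay. Section 6.2 explains why the stronger assumption is made here.

**Definition 3.2** (*$Q$-decoder*). A $Q$-decoder receives $b$, knows $K,M,N$, and reads at most $Q$ columns of $A$, chosen adaptively. It has no other information about $A$. It may use random bits and unlimited computation.

A decoder is *uniform* if, with probability at least $1/2$ over Gaussian $A$, it recovers each $x\in\mathcal M_K$ with probability at least $1/2$ over its own random bits. We write $M^*(K,N,Q)$ for the least $M$ that admits a uniform $Q$-decoder.

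### 3.2. History sets

The *history set* $H(v)$ consists of $v$ and all its ancestors. If $v$ has level at least $d$, then $H_d(v)$ denotes the $d$ deepest nodes of $H(v)$. The *candidate set* of a rooted subtree $\Lambda$ consists of the nodes outside $\Lambda$ that lie at most $d$ levels below a node of $\Lambda$.

## 4. Tree-based orthogonal matching pursuit algorithms

The first algorithm is that of [1], with zero residual tolerance.

**Algorithm 4.1** (*TOMP*).

INPUT: $b$, access to the columns of $A$, a depth $d\ge1$, and $\alpha\in[0,1]$.

OUTPUT: an estimate $\hat x$.

PROCEDURE:

1. Let $\Lambda$ contain only the root. Throughout, $r$ is the residual of the orthogonal projection of $b$ onto the span of $A_\Lambda$.
2. While $r\ne0$ and $|\Lambda|\le M/2$:
   - (a) Form the candidate set $C$ of $\Lambda$.
   - (b) Keep as finalists the $i\in C$ with $|\langle a_i,r\rangle|\ge\alpha\max_{j\in C}|\langle a_j,r\rangle|$.
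   - (c) Replace $\Lambda$ by $\Lambda\cup H(i)$, for the finalist $i$ that gives the smallest new residual.
3. Return the least-squares solution supported on $\Lambda$.

The second algorithm is needed only for very large $d$.

**Algorithm 4.2** (*Averaged TOMP*). Given $K$, replace steps (b) and (c) as follows. Consider the sets $U\subset C$ with $1\le|U|\le K$ for which $\Lambda\cup U$ is a rooted subtree. Add to $\Lambda$ one that maximizes $\|A_U^{\mathsf T}r\|^2/|U|$.

If either algorithm ends with $n$ selected nodes, it has read at most $n2^{d+1}$ columns.

## 5. Analysis of TOMP

### 5.1. Reconstruction condition

**Definition 5.1** (*Tree cumulative coherence*). Let

$$\mu(K,d)=\max_{S,v,w}\ \sum_{i\in S\setminus H(v)}|\langle a_i,Aw\rangle|.$$

Here $S$ is a rooted subtree with at most $K$ nodes, $v\in S$ has level at least $d$, and $w$ is a unit vector supported on $H_d(v)$. An empty maximum is zero.

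For $d=1$ this is a restricted form of the cumulative coherence in [7]. Fix a margin $\lambda\in(0,1]$ and an order $n$, and write $\delta=\delta_n$. Our reconstruction condition is

$$\delta\le\lambda/8,\qquad \mu(K,d)+8\delta^2\sqrt K\le(1-\lambda)\sqrt d. \tag{4}$$

The next lemma shows that, under (4), the candidate set contains a useful extension. Either the large unselected coefficients are candidates themselves, or one of them lies below a path of $d$ candidates that are at least as large.

**Lemma 5.2.** *Assume (4), and let $x\in\mathcal M_K$ have support $S$. Let $\Lambda$ be a nonempty rooted subtree with $|\Lambda\cup S|\le n$, residual $r$ and candidate set $C$. Suppose that $z=x_{S\setminus\Lambda}\neq0$, and that the entries of $z$ of magnitude at least $\sigma>0$ carry at least half of $\|z\|^2$. Then there is a nonempty $U\subset C\cap S$ such that $\Lambda\cup U$ is a rooted subtree and*

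$$\|A_U^{\mathsf T}r\|^2\ge\tfrac14\lambda^2\sigma^2|U|.$$

**Proof.** By Cauchy–Schwarz, it suffices to find such a set $U$ with

$$|z_i|\ge\sigma\ \text{ on }U,\qquad \langle Az_U,r\rangle\ge\tfrac\lambda2\|z_U\|^2. \tag{5}$$

We have $r=A(z-p)$, where $p=(A_\Lambda^{\mathsf T}A_\Lambda)^{-1}A_\Lambda^{\mathsf T}Az$ is supported on $\Lambda$. By (2),

$$\|p\|\le\frac{\delta}{1-\delta}\|z\|\le2\delta\|z\|.$$

In particular $\|z-p\|\le2\|z\|$. For $U\subset S\setminus\Lambda$, (2) then gives $\langle Az_U,r\rangle\ge\|z_U\|^2-2\delta\|z_U\|\|z\|$. Hence

$$\|z_U\|>4\delta\|z\|\quad\Longrightarrow\quad\langle Az_U,r\rangle\ge\tfrac12\|z_U\|^2. \tag{6}$$

Let $\tau=\max_{i\notin C}|z_i|$. By monotonicity, adding to $\Lambda$ all nodes where $|z_i|$ lies above a positive threshold produces a rooted subtree.

*Case 1: $\tau<\sigma$.* The set $U=\{i:|z_i|\ge\sigma\}$ lies in $C$, and $\|z_U\|\ge\|z\|/\sqrt2>4\delta\|z\|$. So (6) gives (5).

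*Case 2: $\tau\ge\sigma$.* The set $V=\{i:|z_i|>\tau\}$ lies in $C$. If $\|z_V\|>4\delta\|z\|$, take $U=V$ and use (6). Otherwise $\|z\|^2\le\frac14\|z\|^2+K\tau^2$, so

$$\|z\|\le\tfrac43\tau\sqrt K.$$

Choose $i_0\notin C$ with $|z_{i_0}|=\tau$. The path from the root to $i_0$ has more than $d$ nodes outside $\Lambda$. Let $U$ consist of the first $d$ of them, and let $v$ be the deepest node of $U$. Then $U=H_d(v)\subset C$ and $H(v)\setminus U\subset\Lambda$. Monotonicity gives $|z_i|\ge\tau$ on $U$, so $\|z_U\|\ge\tau\sqrt d$.

Write $z=z_U+z_{V\setminus U}+z'$. The vector $z'$ is supported on $S\setminus H(v)$, and its entries have magnitude at most $\tau$. Apply Definition 5.1 to $z'$ and (2) to the other terms:

$$
\begin{aligned}
\langle Az_U,r\rangle
&\ge(1-\delta)\|z_U\|^2-\|z_U\|\big(\tau\mu(K,d)+\delta\|z_V\|+\delta\|p\|\big)\\
&\ge(1-\delta)\|z_U\|^2-\|z_U\|\,\tau\big(\mu(K,d)+8\delta^2\sqrt K\big)\\
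&\ge(\lambda-\delta)\|z_U\|^2 .
\end{aligned}
$$

This proves (5). □

**Theorem 5.3.** *Put $\kappa=d$ for TOMP and $\kappa=1$ for averaged TOMP, and let $n=\lceil20\kappa K/\lambda^2\rceil$. If $2n\le M$ and (4) holds, then the algorithm recovers every $x\in\mathcal M_K$. It performs at most $15K/\lambda^2$ iterations and selects at most $n$ nodes. For TOMP this holds for every $\alpha\in[0,1]$.*

**Proof.** Assume $x\neq0$, and let $S$ be its support. Let $\beta_1\ge\beta_2\ge\dots$ be the non-zero magnitudes of $x$, and let $t_k=\sum_{j\ge k}\beta_j^2$. Define

$$\varphi(\rho)=\beta_k^2\quad\text{for }3t_{k+1}<\rho\le3t_k,\qquad \Psi(\rho)=\int_0^\rho\frac{ds}{\varphi(s)}.$$

The function $\varphi$ is non-decreasing, and $\Psi(3t_1)\le3K$. Initially $\|r\|^2\le(1+\delta)\|x\|^2\le3t_1$.

We prove by induction that each iteration lowers $\Psi(\|r\|^2)$ by at least $\lambda^2/5$, and by at least $\lambda^2u/(5\kappa)$ if it adds $u$ nodes. If this holds for all earlier iterations, then $|\Lambda|\le1+15\kappa K/\lambda^2$. The union of $\Lambda$, $S$ and any one further extension therefore has at most $n$ nodes, so (2) applies to it.

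Suppose that $3t_{k+1}<\|r\|^2\le3t_k$, and put $z=x_{S\setminus\Lambda}$. Since $\|r\|^2\le\|Az\|^2\le\frac98\|z\|^2$, we have $\|z\|^2>2t_{k+1}$. The entries of $z$ smaller than $\beta_k$ in magnitude carry at most $t_{k+1}$. Thus Lemma 5.2 applies with $\sigma=\beta_k$.

For TOMP, the lemma shows that the most correlated candidate $i$ satisfies $\langle a_i,r\rangle^2\ge\lambda^2\beta_k^2/4$. This node is a finalist for every $\alpha$. So the iteration adds at most $d$ nodes and lowers $\|r\|^2$ by at least

$$\langle a_i,r\rangle^2/\|a_i\|^2\ge\lambda^2\beta_k^2/5.$$

For averaged TOMP, the chosen set $U$ lowers $\|r\|^2$ by at least

$$\|A_U^{\mathsf T}r\|^2/(1+\delta)\ge\lambda^2\beta_k^2|U|/5.$$

In both cases $\Psi$ falls by at least this decrease divided by $\beta_k^2$, which completes the induction.

The stated bounds follow, and the limit $M/2$ is never exceeded. Hence the algorithm stops with $r=0$. Then $A(\hat x-x)=0$, with $\hat x-x$ supported on $\Lambda\cup S$. Since $\delta<1$, we get $\hat x=x$. □

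### 5.2. The constant $\gamma$

Give the nodes of the infinite binary tree independent weights $\xi_i$, each distributed as $\xi=|\mathcal N(0,1)|$.

**Definition 5.4.** For real $c$, let

$$X_c=\sup_T\sum_{i\in T}(\xi_i-c),$$

where $T$ ranges over the finite rooted subtrees, including the empty one. Set

$$\gamma=\inf\{c:X_c<\infty\text{ almost surely}\}.$$

Clearly $\gamma\ge0$. The factor $1/2$ in the next lemma is what will allow a union bound over all locations of a path without losing in the constant.

**Lemma 5.5.** *For each $c>\gamma$ there is $\theta>0$ such that $\mathbb E\,e^{\theta(X_c-c)}\le1/2$. Moreover, $1.62<\gamma<2.03$.*

**Proof.** Write $X=X_c$. Splitting at the root gives

$$X=\max\{0,\ \xi-c+X'+X''\},$$

where $X'$ and $X''$ are copies of $X$, and $\xi,X',X''$ are independent. Let $F(t)=\mathbb P(X>t)$. Since $X\ge\xi-c+X'$, we have $F(t+1)\ge\mathbb P(\xi\ge c+1)F(t)$ for all real $t$.

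Thus $\psi=-\log F$ is finite and non-decreasing, and its increments over unit intervals are bounded. Choose $T_k\to\infty$ such that $\psi(T_k)/T_k$ converges, to some $\theta\in[0,\infty)$.

Fix $m>0$. Put $Y=\xi-c+X''$ and $E=\{\xi\le m,\ X''\le m\}$. For $t\ge3m$, the event $E\cap\{X'+Y>t\}$ forces $X'>m$. It is therefore disjoint from the event obtained by exchanging $X'$ and $X''$. Both events imply $X>t$, so $F(t)\ge2\,\mathbb E[1_EF(t-Y)]$. Equivalently,

$$1\ge2\,\mathbb E\big[1_E\,e^{\psi(t)-\psi(t-Y)}\big]. \tag{7}$$

Uniformly for $y\in[-c,2m]$, as $T\to\infty$,

$$\int_{3m}^{T}\big(\psi(t)-\psi(t-y)\big)\,dt=y\psi(T)+O(1).$$

Average (7) over $t\in[3m,T_k]$, apply Jensen's inequality to this average, and let $k\to\infty$. This gives $2\,\mathbb E[1_Ee^{\theta Y}]\le1$. Since $X$ is almost surely finite, letting $m\to\infty$ yields

$$2\,\mathbb E e^{\theta\xi}\;\mathbb E e^{\theta(X-c)}\le1. \tag{8}$$

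This excludes $\theta=0$. It also proves the first claim, because $\xi\ge0$.

For the numerical bounds, $\mathbb Ee^{\theta\xi}=2e^{\theta^2/2}\Phi(\theta)$, where $\Phi$ is the normal distribution function. As $X\ge0$, (8) implies

$$\gamma\ge\min_{\theta>0}\Big(\frac\theta2+\frac{\log(4\Phi(\theta))}{\theta}\Big)=1.628\ldots$$

Conversely, some rooted subtree of size $k$ has weight above $ck$ with probability at most $(8e^{2-2c}\Phi(2))^k$. This is summable for $c\ge2.029$, and then $X_c$ is almost surely finite. □

### 5.3. Gaussian measurement matrices

**Lemma 5.6.** *Let $A$ be Gaussian, with $K\to\infty$, $M/K\to\infty$ and $d=o(K)$. For every fixed $\gamma'>\gamma$, with high probability*

$$\mu(K,d)\le\gamma'K/\sqrt M.$$

**Proof.** Fix $c\in(\gamma,\gamma')$, the corresponding $\theta$ of Lemma 5.5, and a small $\eta>0$. For a node $v$ on a level $j$ with $d\le j<K$, define the seminorm

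$$f_v(e)=\sqrt M\,\max_S\sum_{i\in S\setminus H(v)}|\langle a_i,e\rangle|,$$

where $S$ ranges over the rooted subtrees of size at most $K$ that contain $v$.

Condition on the columns indexed by $H(v)$, and fix a unit vector $e$ in the span of $A_{H_d(v)}$. For $i\notin H(v)$, the variables $\sqrt M|\langle a_i,e\rangle|$ are independent copies of $\xi$. Extend them to the infinite tree by further independent copies.

Deleting $H(v)$ leaves $j+2$ disjoint infinite binary trees, and $S$ meets each of them in a rooted subtree. Therefore, with independent copies $X^{(k)}$ of $X_c$,

$$f_v(e)\le c(K-j-1)+\sum_{k=1}^{j+2}X^{(k)}=c(K+1)+\sum_{k=1}^{j+2}\big(X^{(k)}-c\big).$$

Lemma 5.5 and Markov's inequality give

$$\mathbb P\big(f_v(e)>c(K+1)+\eta K\big)\le2^{-j-2}e^{-\theta\eta K}.$$

The unit sphere of the span has an $\eta$-net with at most $(3/\eta)^d$ points. The maximum of a seminorm on the sphere is at most $(1-\eta)^{-1}$ times its maximum on the net. Level $j$ has $2^j$ nodes. Hence, except with probability $K(3/\eta)^de^{-\theta\eta K}=o(1)$, all these $v$ and $e$ satisfy

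$$f_v(e)\le\frac{c(K+1)+\eta K}{1-\eta}.$$

Finally, the vectors $w$ of Definition 5.1 satisfy $\|Aw\|\le\sqrt{1+\delta_K}=1+o(1)$, by (3). Taking $\eta$ small enough proves the lemma. □

**Theorem 5.7.** *Fix $\varepsilon>0$ and let $K\to\infty$, with $N$ arbitrary and $d\geq1$. Let $A$ be Gaussian with*

$$M\ge(\gamma^2+\varepsilon)K^2/d.$$

*With high probability, the following hold.*

1. *If $d=o(K^{1/3})$, then TOMP recovers every $x\in\mathcal M_K$, for every $\alpha\in[0,1]$. It uses $O(K)$ iterations and reads $O(dK2^d)$ columns.*
2. *If $d=o(K)$, then averaged TOMP recovers every $x\in\mathcal M_K$. It uses $O(K)$ iterations and reads $O(K2^d)$ columns.*

*The implied constants depend only on $\varepsilon$.*

**Proof.** By Lemma 5.6 there is $\lambda=\lambda(\varepsilon)>0$ such that $\mu(K,d)\le(1-2\lambda)\sqrt d$ with high probability. Take $\kappa$ and $n$ as in Theorem 5.3. Then $n/M=O(\kappa d/K)=o(1)$, and (3) gives $\delta^2=O(\kappa d/K)$ with high probability. Consequently

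$$\frac{\delta^2\sqrt K}{\sqrt d}=O\big(\kappa\sqrt{d/K}\big).$$

This tends to zero in both cases. So (4) holds, and Theorem 5.3 applies. □

## 6. Analysis of arbitrary decoders

### 6.1. A signal that hides its own support

The hard signal has three parts: a complete *crown* at the top of the tree, a path called the *handle*, and a large *head* below the handle. The signs in the head are chosen to cancel the contribution of the handle to $b$. One Gaussian term is then added, so that $b$ becomes exactly independent of the handle's location.

**Theorem 6.1.** *Fix $\varepsilon\in(0,\gamma^2)$. Let $K\to\infty$ and $q=\log_2(Q/K)$, and assume that $q\to\infty$, $q=o(K)$ and $N/(KQ)\to\infty$. Let $A$ be Gaussian with*

$$M\le(\gamma^2-\varepsilon)K^2/q.$$

*For every $Q$-decoder, with high probability over $A$, there is an $x\in\mathcal M_K$ that the decoder recovers with probability $o(1)$.*

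**Proof.** Choose integers $\omega\to\infty$ so slowly that $\omega=o(q)$, $\omega\le\frac12\log_2K$ and $2^\omega=o(N/(KQ))$. Put

$$j_0=\lfloor\log_2K\rfloor-\omega,\qquad J=\lceil\log_2Q\rceil+\omega.$$

Then $L-J-\log_2K\to\infty$.

*Step 1: crown and handle.* The crown $R$ consists of all nodes on levels less than $j_0$, so $|R|=o(K)$. Choose $v$ uniformly on level $J$, independently of $A$. The handle is $B=H(v)\setminus R$. It has $h=J-j_0+1=(1+o(1))q$ nodes. Set

$$u=\sqrt M\sum_{i\in B}a_i,\qquad e=u/\|u\|.$$

Since $u\sim\mathcal N(0,hI)$, with high probability

$$\|u\|\le\sqrt{hM}+o(K)\le\big(\sqrt{\gamma^2-\varepsilon}+o(1)\big)K. \tag{9}$$

Let $\mathcal F$ be generated by $v$ and all columns that are not strictly below $v$. For $i$ strictly below $v$, decompose

$$\sqrt M\,a_i=g_ie+a_i^\perp,\qquad a_i^\perp\perp e.$$

Given $\mathcal F$, the $g_i$ are standard normal, the $a_i^\perp$ are $\mathcal N(0,I-ee^{\mathsf T})$, and all of them are independent. In particular, the array $g$, indexed by position relative to $v$, is independent of $\mathcal F$.

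*Step 2: the head.* Fix $c$ with $\sqrt{\gamma^2-\varepsilon}<c<\gamma$. Then $X_c=\infty$ with positive probability.

In the weighted tree of Section 5.2, maximize $\sum_{i\in T}(\xi_i-c)$ over the nonempty rooted subtrees of depth at most $m$. The maximum is at least $-c$ and increases with $m$. By monotone convergence, its mean is at least $3c$ for some fixed $m$. If $\bar\nu$ and $\bar w$ are the mean size and the mean weight of the maximizing subtree, this says that

$$\bar w\ge c(\bar\nu+3).$$

Let $s=\lfloor K/(\bar\nu+3)\rfloor$ and $\ell=\lceil\log_2K\rceil$. Take the $s$ leftmost nodes lying $\ell$ levels below $v$. At each of them attach the maximizing subtree of depth at most $m$ for the weights $|g_i|$. There is room for these subtrees because $L-J-\ell\to\infty$.

The head $D$ is the union of these subtrees and the nodes strictly between their roots and $v$. There are at most $s+\ell$ such connecting nodes. The $s$ subtrees are i.i.d., so the law of large numbers gives, with high probability,

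$$|D|\le K-2s+o(K),\qquad W:=\sum_{i\in D}|g_i|\ge cK-o(K). \tag{10}$$

*Step 3: the signal.* Put $z_i=-\operatorname{sign}(g_i)$ on $D$, and $z_i=0$ elsewhere. With an independent $\zeta\sim\mathcal N(0,1)$, define

$$t=\frac{W+\zeta\sqrt{|D|}}{\|u\|},\qquad x=\Theta\,1_R+t\,1_B+z,$$

where $\Theta$ is a deterministic number so large that $\mathbb P(t>\Theta)\le1/K$.

By (9) and (10), with high probability $1\le t\le\Theta$ and $|R|+h+|D|\le K$. On this event $x\in\mathcal M_K$.

*Step 4: exact independence.* The choice of $t$ gives

$$Y:=\sqrt M\,A(t1_B+z)=(t\|u\|-W)e+\sum_{i\in D}z_ia_i^\perp=\zeta\sqrt{|D|}\,e+\sum_{i\in D}z_ia_i^\perp .$$

Given $\mathcal F$ and $g$, this vector has law $\mathcal N(0,|D|I)$. The size $|D|$ is a function of $g$, which is independent of $\mathcal F$. Hence $Y$ is independent of $\mathcal F$.

Form $A'$ by replacing the columns of $A$ strictly below $v$ with fresh Gaussian columns. Then $v$, $A'$ and $Y$ are mutually independent. Since

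$$b=Ax=\Theta A'1_R+Y/\sqrt M,$$

the pair $(A',b)$ is independent of $v$.

*Step 5: the decoder.* Make the decoder also read the support of its output whenever that support has at most $K$ nodes. It now reads at most $2Q$ columns.

Run it on $(A',b)$. The columns it reads are independent of $v$, and each node has at most one ancestor on level $J$. So it reads a column strictly below $v$ with probability at most $2Q/2^J\le2^{1-\omega}$.

If it reads no such column, its run on $(A,b)$ with the same random bits is identical. The output then vanishes on $D$ or has more than $K$ non-zero entries. In either case it differs from $x$, provided that $x\in\mathcal M_K$.

Thus the event "$x\notin\mathcal M_K$ or the decoder succeeds" has probability $p_K\to0$. By Markov's inequality, its conditional probability given $A$ is at most $\sqrt{p_K}$, except on a set of matrices of probability at most $\sqrt{p_K}$. For every other $A$, some value of $(v,\zeta)$ gives the required signal. □

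**Corollary 6.2.** *If $K\to\infty$, $q=\log_2(Q/K)\to\infty$, $q=o(K)$ and $N/(KQ)\to\infty$, then*

$$M^*(K,N,Q)=(\gamma^2+o(1))K^2/q.$$

*Averaged TOMP attains this value. So does TOMP, with any $\alpha$, if $q=o(K^{1/3})$.*

**Proof.** The lower bound is Theorem 6.1. For the upper bound, apply Theorem 5.7 with $d=\lfloor q-\sqrt q\rfloor$. Then $d/q\to1$ and $dK2^d=o(Q)$, so aborting the algorithm after $Q$ reads does not affect the guarantee. □

### 6.2. Decay of the level maxima is not sufficient

**Proposition 6.3.** *Let $L\to\infty$ and $K=2L+1$, and let $A$ be Gaussian with any number of rows. There is a random $K$-sparse signal, independent of $A$, that is supported on a rooted subtree and has largest magnitude $2^{-l}$ on each level $l$, and that every $Q$-decoder recovers with probability at most $(Q+K)2^{1-L}+o(1)$.*

**Proof.** Let $x^\circ$ equal $2^{-l}$ at the leftmost node of each level $l$, and zero elsewhere. Choose a leaf $v$ uniformly in the right half of the tree. Obtain $x$ from $x^\circ$ by placing $2^{-L}$ at $v$, and a number $\eta\in(0,2^{-L})$ at each ancestor of $v$ other than the root.

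Let $A'$ be $A$ with column $v$ resampled. Given $(v,A')$, the vector $b$ is Gaussian with covariance $4^{-L}I/M$, and its mean tends to $A'x^\circ$ as $\eta\to0$. So the law of $(v,A',b)$ converges in total variation to one in which $(A',b)$ is independent of $v$. Choose $\eta$ to make the distance at most $1/L$. As in Step 5 above, the decoder then reads or outputs $v$ with probability at most $(Q+K)2^{1-L}+1/L$. □

Theorem 6.4 of [1] asserts recovery under decay of the level maxima whenever $\alpha\mu_1(K)+\mu_1(K-1)<1$, where $\mu_1$ is the cumulative coherence of [7]. Proposition 6.3 shows that this needs a stronger hypothesis.

Indeed, fix $d$, take $M=L^4$, and normalize the columns. With high probability, all original column norms lie in $[0.9,1.1]$ and all pairwise coherences are $O(L^{-3/2})$. The rescaled signal therefore still has decreasing level maxima, and $\mu_1(K)\to0$. But TOMP reads only $O(M2^d)=o(2^L)$ columns, so it fails with high probability. The gap is in Eq. (21) of [1], which treats the support outside the selected and candidate sets as a union of whole levels of the support.

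## 7. Discussion

Table 1 summarizes the trade-off.

**Table 1.** Uniform recovery of $\mathcal M_K$ from noiseless Gaussian measurements.

| Decoder | Columns read | Measurements |
|---|---|---|
| Model-based methods [3,4,6] | $N$ | $O(K)$ suffice |
| TOMP, $d=o(K^{1/3})$ | $O(dK2^d)$ | $(\gamma^2+\varepsilon)K^2/d$ suffice |
| Averaged TOMP, $d=o(K)$ | $O(K2^d)$ | $(\gamma^2+\varepsilon)K^2/d$ suffice |
| Any decoder, in the range of (1) | $K2^q$ | $(\gamma^2-\varepsilon)K^2/q$ do not suffice |

The results locate a phase transition for TOMP with its original stopping rule. Suppose that $\log K=o(d)$, $d=o(K^{1/3})$ and $N/(K^32^d)\to\infty$. When $M\le\gamma^2K^2/d$, TOMP reads at most $K^22^{d+1}$ columns for large $K$. Theorem 6.1 then applies with $q=(1+o(1))d$. Together with Theorem 5.7, this shows that the probability of recovering all of $\mathcal M_K$ passes from $0$ to $1$ at $M\sim\gamma^2K^2/d$. The relaxation parameter $\alpha$ does not affect this threshold.

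At the other extreme, suppose that $M=O(K)$, $\log N=o(K)$ and $N/K^2\to\infty$. Apply Theorem 6.1 to the smaller class $\mathcal M_{K'}$ with $K'=\lceil\sqrt{K\log N}\,\rceil$ multiplied by a large constant, enlarging $Q$ if necessary. It follows that a uniform decoder must read $\Omega(N/\sqrt{K\log N})$ columns.

The results have several limits:

- The signal in Theorem 6.1 depends on $A$. The theorem concerns uniform recovery, and says nothing about a signal fixed before the matrix is drawn.
- The lower bound does not cover specially designed matrices, or decoders that are given a precomputed summary of all the columns.
- The statements about Gaussian matrices are asymptotic and assume exact data.
- We have no closed form for $\gamma$, and we have not determined $M^*$ when $Q$ is of order $N/K$ or larger.

## 8. Concluding remarks

With a Gaussian matrix, the two benefits of a sparse-tree prior compete. For uniform recovery of monotone signals in the range of (1), a decoder that reads $K2^q$ columns needs asymptotically $\gamma^2K^2/q$ measurements. The same constant governs how much a subtree can disturb the correlations seen by TOMP and how long a path it can hide from every decoder. For $q=o(K^{1/3})$, this makes TOMP optimal to first order among all decoders with the same budget of columns.

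## References

[1] H.Q. Bui, C.N.H. La, M.N. Do, A fast tree-based algorithm for Compressed Sensing with sparse-tree prior, Signal Process. 108 (2015) 628–641.

[2] C. La, M.N. Do, Tree-based Orthogonal Matching Pursuit algorithm for signal reconstruction, in: Proc. IEEE ICIP, 2006, pp. 1277–1280.

[3] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde, Model-based compressive sensing, IEEE Trans. Inf. Theory 56 (4) (2010) 1982–2001.

[4] T. Blumensath, M. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, IEEE Trans. Inf. Theory 55 (4) (2009) 1872–1882.

[5] C. Hegde, P. Indyk, L. Schmidt, Nearly linear-time model-based compressive sensing, in: Proc. ICALP, 2014.

[6] C. Cartis, A. Thompson, Quantitative recovery conditions for tree-based compressed sensing, arXiv:1609.02071.

[7] J. Tropp, Greed is good: algorithmic results for sparse approximation, IEEE Trans. Inf. Theory 50 (10) (2004) 2231–2242.

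[8] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (9) (2011) 6215–6221.

[9] A. Cohen, W. Dahmen, R. DeVore, Orthogonal Matching Pursuit under the Restricted Isometry Property, arXiv:1506.04779.

[10] C. Herzet, A. Drémeau, C. Soussen, Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay, arXiv:1401.7533.

[11] J. Huang, T. Zhang, D. Metaxas, Learning with structured sparsity, J. Mach. Learn. Res. 12 (2011) 3371–3412.

[12] A. Soni, J. Haupt, On the fundamental limits of recovering tree sparse vectors from noisy linear measurements, arXiv:1306.4391.

[13] R. Pemantle, Search cost for a nearly optimal path in a binary tree, arXiv:math/0701741.

[14] L. Addario-Berry, P. Maillard, The algorithmic hardness threshold for continuous random energy models, arXiv:1810.05129.

[15] M. Hardt, D. Woodruff, How robust are linear sketches to adaptive inputs?, in: Proc. STOC, 2013.

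[16] J.T. Cox, A. Gandolfi, P. Griffin, H. Kesten, Greedy lattice animals I: upper bounds, Ann. Appl. Probab. 3 (4) (1993) 1151–1169.

[17] D. Aldous, A. Bandyopadhyay, A survey of max-type recursive distributional equations, Ann. Appl. Probab. 15 (2) (2005) 1047–1110.

[18] C. Goldschmidt, M. Przykucki, Parking on a random tree, Combin. Probab. Comput. 28 (2019) 23–45.

[19] K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.
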